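# THE LIMITS OF A PATTERN RECOGNIZER THAT REMEMBERS ONLY WINNING DISCRIMINANTS AND THEIR ERROR COUNTS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A pattern recognizer receives $K$ independent samples of $m$ observations. From each sample it retains the least number of errors made by a discriminant in a prescribed set, and the discriminants that achieve it. We ask how well any rule can classify from this information.

For sets of $M$ discriminants, the worst-case excess loss of the best rule is

$$(1+o(1))\,\frac{\sqrt{\ln (KM)}-\sqrt{\ln K}}{\sqrt{2m}},$$

provided that $M\to\infty$, $\ln K\le M^{o(1)}$ and $m\gg \ln^3(KM)/\ln^2M$. Irani's rule of keeping the discriminant with the lowest count attains this value.

For a fixed set of finite VC dimension, with $m$ large and the distribution of the unclassified patterns known, the star number separates two cases. If it is infinite, the best worst-case excess loss is $m^{-1/2}(\ln K)^{-1/2+o(1)}$. If it is finite, this loss falls as a power of $K$.

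## 1. INTRODUCTION

A recognizer with little memory must summarize a sample before discarding it. A natural summary is the discriminant that did best on the sample, together with the number of errors it made. Irani (Ref. 1) bases the second mode of his adaptive procedure on this summary. The stored discriminant is replaced whenever a later sample produces one with fewer errors. We call this the *record rule*.

The record rule appears wasteful. One could keep every past winner, count how often each has won, or let the winners vote with weights that depend on their scores. The same possibilities arise when $K$ sites each send a trained classifier and its training error to a center.

This report determines how much all such methods can gain in the worst case. For large finite sets, in the range given in the Summary, they gain nothing, even in the leading constant (Theorem 1). When also $\ln K\gg\ln M$, the $Km$ observations are worth only as much as one sample of size about $4m\ln K/\ln M$.

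The reason is that the best discriminant can be *masked*. It may be surrounded by slightly worse discriminants, one of which beats it on each sample, so that it is never reported. Theorem 2 shows that masking occurs in every set of finite VC dimension and infinite star number, including hyperplanes in two or more dimensions. For sets of finite star number, such as concentric hyperspheres, it gives a procedure that uses the distribution of the patterns to gain a power of $\min(K,m)$.

## 2. BACKGROUND

Irani (Ref. 1, Theorem 2 and Lemma 3) considers decision functions that reduce each of two samples to a count and a discriminant before choosing. He argues for the record rule by averaging over relabelings of the discriminants, and gives no rate. Our criterion is the worst-case excess loss, and we do not use his theorems. For $K=1$, our formula is the familiar $\sqrt{\ln M/(2m)}$ (compare Ref. 2).

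Zhang, Duchi and Wainwright (Ref. 3) show that averaging the minimizers of separate samples is efficient for smooth, strongly convex losses. Shi, Lu and Song (Ref. 4) obtain gains from averaging cube-root estimators under regularity conditions. Shamir, Srebro and Zhang (Ref. 5) give a convex problem in which averaging is no better than using one sample. Banerjee, Durot and Sen (Ref. 6) show that averaging isotonic estimates can help pointwise and hurt uniformly. These negative results concern particular ways of combining the minimizers, whereas ours cover all of them.

Communication lower bounds, such as Shamir's (Ref. 7), do cover all combining rules. They cannot give our bound when $K$ is much larger than $M$. Sites that take turns sending the error count of a designated discriminant already achieve $O(\sqrt{M\ln M/(mK)})$.

Recovering mean utilities from winning frequencies goes back to Hotz and Miller (Ref. 8). We use the convex formulation found in Berthet et al. (Ref. 9) and Cotton (Ref. 10). What we add is a stability estimate that allows singular covariances and does not depend on the number of competitors. Alovisetti, Mussi and Metelli (Ref. 11) show that rarely winning items obstruct ranking from winners alone. In our constructions the rarely winning item is the best one.

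The star number is due to Hanneke and Yang (Ref. 12). Ramsey's theorem has been used in learning lower bounds before, for example in Ref. 13. The perturbation and variance arguments of Lemma 6 are in the style of Chatterjee (Ref. 14).

## 3. THE MATHEMATICAL STRUCTURE

An observation $(\omega,y)$ consists of a pattern and a class $y=\pm1$. Its law is $p$, and the law of $\omega$ alone is $P$. A classifier is a measurable function $c$ from patterns to $\{\pm1\}$, with loss $L(c)=\Pr(c(\omega)\ne y)$.

The discriminants form a prescribed set $\Gamma$ of classifiers, and $L^*=\inf_\Gamma L$. We assume that every member of $\Gamma$ is a pointwise limit of a sequence from a fixed countable subset, and that minimizers can be selected measurably.

Let $N_k(c)$ be the number of errors of $c$ on the $k$th sample. The *report* of that sample is the pair

$$\alpha_k=\min_{c\in\Gamma}N_k(c),\qquad \Gamma_k=\{c\in\Gamma:N_k(c)=\alpha_k\}.$$

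A decision function $\delta$ maps $P$ and the $K$ reports, possibly at random, to a classifier. Define

$$R(\Gamma,m,K)=\inf_\delta\,\sup_p\,[\,\mathbb E L(\delta)-L^*\,].$$

The record rule takes any $k$ with least $\alpha_k$ and any member of $\Gamma_k$. Its worst-case expected excess loss, over $p$ and over these choices, is $R^{\rm rec}(\Gamma,m,K)$. Clearly $R\le R^{\rm rec}$.

Patterns $x_1,\dots,x_n$ form a *star* if there are $c_0,\dots,c_n\in\Gamma$ such that, among these patterns, $c_i$ differs from $c_0$ exactly at $x_i$. The star number $\mathfrak s$ is the supremum of the sizes of stars. The VC dimension $d$ is at most $\mathfrak s$.

We write $\Phi$ for the standard normal distribution function, and put

$$\ell=\ln(KM),\qquad \Delta=\frac{\sqrt\ell-\sqrt{\ln K}}{\sqrt{2m}},\qquad \eta=\sqrt{\frac{\ln\ell}{\ln M}}.$$

Then

$$m\Delta\ \le\ \sqrt{m/2}\,\frac{\ln M}{\sqrt\ell}\ \le\ 2m\Delta. \tag{1}$$

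The letter $C$ denotes a positive constant that may change from line to line. It is absolute in Lemmas 1, 2 and 6. Elsewhere it may depend on $d$, and on $\mathfrak s$ when that is finite.

## 4. THEOREMS AND USEFUL RESULTS

We use the following known results. In the first two, $X$ is binomial $(m,u)$ and $\sigma^2=u(1-u)$.

**F1** (Bernstein; Ref. 15). Each of $X-mu$ and $mu-X$ exceeds $\sigma\sqrt{2mx}+x$ with probability at most $e^{-x}$.

**F2** (Zubkov and Serov, Ref. 16). For $0<u<1$ and integers $0\le k<mu$,
$$\Pr(X\le k)\ge\Phi\big(-\sqrt{2m\,\mathrm{kl}(k/m,u)}\big),$$
where $\mathrm{kl}$ is the binary relative entropy.

**F3** (Kolmogorov; Ref. 17, Lemma 8.1). Let $S$ be a sum of independent centered variables bounded by one, with total variance $v$. For each $\gamma>0$,
$$\Pr(S>t)\ge e^{-(1+\gamma)t^2/(2v)}$$
whenever $t/\sqrt v$ is large enough and $t/v$ is small enough in terms of $\gamma$.

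**F4** (VC estimates; Ref. 15, Chapters 12 and 13). Let $d<\infty$ and $0<r\le1$. In the distance $P(c\ne g)$, the set $\Gamma$ has an $r$-net of size at most $Cr^{-d}$. Put $\bar N_k(c)=N_k(c)-mL(c)$. Chaining and Bousquet's inequality give $\mathbb E\sup_c|\bar N_1(c)|\le C\sqrt m$ and
$$\mathbb E\max_{k\le K}\ \sup_{P(c\ne g)\le r}|\bar N_k(c)-\bar N_k(g)|\le C\big(\sqrt{mr\ln(eK/r)}+\ln(eK/r)\big).$$
Let $W(\cdot)$ be the centered Gaussian process with covariance $\int ff'\,dP$. For every measurable set $E$, we have $\mathbb E\sup_{c\in\Gamma}W(c1_E)^2\le CP(E)$.

**F5** (Hanneke and Yang, Ref. 12). Let $g\in\Gamma$. The patterns at which some $c\in\Gamma$ with $P(c\ne g)\le r$ differs from $g$ have probability at most $\mathfrak s r$.

**F6** (Zhai, Ref. 18). Take $m$ independent, identically distributed, centered vectors in $\mathbb R^n$ of norm at most $B$. Their sum divided by $\sqrt m$ can be coupled with a centered Gaussian vector of the same covariance at root-mean-square distance at most $5\sqrt n\,B(1+\ln m)/\sqrt m$.

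The first two lemmas bound the loss of the record rule.

**Lemma 1:** Let $X_1,\dots,X_K$ be independent binomial $(m,u)$ variables, and let $M\ge\max(3,\ell)$. Then
$$\mathbb E\min_kX_k\le mu-\sigma\sqrt{2m\ln K}+C(\eta m\Delta+\ell).$$

*Proof:* For $z\ge0$ put $t=mu-\sigma z\sqrt m+z^2+1$. We first show that $\Pr(X_1\le t)\ge\Phi(-z)$.

Let $b=\sigma z/\sqrt m-z^2/m$ and $k=\lceil m(u-b)\rceil\le t$. If $k\ge mu$, then $\Pr(X_1\le k)\ge1/2$. Otherwise $0<b\le\sigma^2/4$, and Taylor's formula gives
$$\mathrm{kl}(k/m,u)\le\frac{b^2}{2(\sigma^2-b)}\le\frac{z^2}{2m}.$$
The last step uses $b(b+z^2/m)\le\sigma^2z^2/m$. The claim now follows from F2.

On the event that every $X_k$ exceeds $t$, bound the minimum by $X_1$. The Cauchy–Schwarz inequality gives
$$\mathbb E\min_kX_k\le t+\sigma\sqrt m\,(1+z)\,e^{-K\Phi(-z)/2}.$$

Choose $z^2=2\max(0,\ln K-3\ln\ell)$. The difference $\sqrt{2\ln K}-z$ is at most $\sqrt{6\ln\ell}$, and for $K>1$ it is also at most $6\ln\ell/\sqrt{2\ln K}$. Using the first bound when $K<M$ and the second otherwise, we obtain
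$$\sqrt{2\ln K}-z\le C\eta\ln M/\sqrt\ell.$$

If $z=0$, this and (1) suffice, because $\mathbb E\min_k X_k\le mu$. If $z>0$, then $K\Phi(-z)\ge\ell^3/(3+3z)$ and $z^2\le2\ell$. Hence
$$(1+z)e^{-K\Phi(-z)/2}\le C/\sqrt\ell\le C\eta\ln M/\sqrt\ell,$$
and (1) again gives the result. ∎

**Lemma 2:** Let $g_1,\dots,g_M\in\Gamma$, repetitions being allowed, with $M\ge\max(3,\ell)$. Suppose that each $c\in\Gamma$ is assigned one of them, $g(c)$, with $P(c\ne g(c))\le r$. Put
$$V=\max_k\sup_c|\bar N_k(c)-\bar N_k(g(c))|.$$
If $U/m$ is the expected excess loss of the record rule, then
$$U\le(1+C\eta)m\Delta+C\ell+C\sqrt{\ell(U+mr)}+\mathbb EV.$$

*Proof:* Let $\sigma_i^2=L(g_i)(1-L(g_i))$ and $\sigma_*^2=L^*(1-L^*)$. Let $Y\ge0$ be the least number such that
$$\bar N_k(g_i)\ge-\sigma_i\sqrt{2mY}-Y\quad\text{for all }i,k.$$
By F1, $\Pr(Y>x)\le KMe^{-x}$. Thus $\mathbb EY\le\ell+1$.

Let the selected discriminant have loss $L^*+w/m$, and let $g_i$ be assigned to it. Then $\sigma_i^2\le\sigma_*^2+w/m+r$, and so
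$$\min_k\alpha_k\ge mL^*+w-\sigma_*\sqrt{2mY}-\sqrt{2(w+mr)Y}-Y-V.$$
Applying Lemma 1 to discriminants whose losses tend to $L^*$ gives
$$\mathbb E\min_k\alpha_k\le mL^*-\sigma_*\sqrt{2m\ln K}+C(\eta m\Delta+\ell).$$

Take expectations in the first of these inequalities, use Cauchy–Schwarz, and compare with the second. Since $\sigma_*\le1/2$, the leading term satisfies
$$\sigma_*\sqrt{2m}\,(\sqrt{\ell+1}-\sqrt{\ln K})\le(1+C\eta)m\Delta.$$
This proves the lemma. ∎

The next two lemmas serve the lower bounds.

**Lemma 3:** Let $a_+,a_-$ be patterns with assigned classes $b(a_+),b(a_-)$. Let two laws $p_+,p_-$ give probability $\tau$ to each of these patterns and agree elsewhere. Under $p_+$, the class is $-b$ at $a_+$ and $b$ at $a_-$. Under $p_-$ the roles are exchanged. Suppose that, under each law,

(i) $\Gamma$ contains a classifier of least loss among all classifiers;

(ii) with probability at least $1-\rho$, every member of every $\Gamma_k$ agrees with $b$ at both $a_+$ and $a_-$.

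Then $R(\Gamma,m,K)\ge(1-2\rho)\tau$.

*Proof:* Draw the observations from $p_+$. Replace each $(a_+,-b(a_+))$ by $(a_-,-b(a_-))$, and each $(a_-,b(a_-))$ by $(a_+,b(a_+))$. The new observations have law $p_-$.

A discriminant that agrees with $b$ at both patterns keeps all its error counts. By (ii), the two sequences of reports therefore coincide with probability at least $1-2\rho$. The two laws have the same $P$. With the same internal randomness, a decision function then returns the same classifier in both cases.

At each of $a_\pm$, that classifier is wrong under exactly one law. By (i), its two excess losses sum to at least $2\tau$. Also by (i), excess losses are never negative. Taking expectations proves the lemma. ∎

**Lemma 4:** Suppose $d<\infty$ and $\mathfrak s=\infty$. For each $D\ge2$ there are distinct patterns $x_1,\dots,x_D$, a nonempty set $G$ of at most $(2D+2d)^d$ other patterns, and a labeling $b$ of all these patterns, with the following property. The discriminants that agree with $b$ on $G$ induce on $x_1,\dots,x_D$ exactly the labelings that differ from $b$ in at most one place.

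*Remark:* A star guarantees that single changes are available. The patterns in $G$, which we call guards, exclude multiple changes.

*Proof:* Put $h_0=1$ and $h_{i+1}=(D+d)(h_i+1)$, so that $h_d\le(2D+2d)^d$. Order a very large star. Describe a discriminant on an ordered subset of it by the binary word that marks its disagreements with $c_0$.

By Ramsey's theorem there is a subset of size $n=(d+2)(h_d+1)$ in which, for each $k\le n$, all subsets of size $k$ carry the same words. Call these words admissible. Every subsequence of an admissible word is admissible.

For $1\le h\le h_d$, let $j(h)$ be the largest $j$ such that $(0^h1)^j0^h$ is admissible. The star gives $j(h)\ge1$. Since $(01)^{d+1}$ contains every word of length $d+1$ as a subsequence, $j(h)\le d$. Moreover $j(h)$ is nonincreasing. Hence $j(h_i)=j(h_{i+1})$ for some $i<d$. Call this value $j$.

Take $D+j-1$ patterns, with $h_i$ guards before the first, after the last, and between each two neighbors. At most $h_{i+1}$ patterns are used. Consider a word on them that vanishes on the guards.

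If it has more than $j$ ones, it contains $(0^{h_i}1)^{j+1}0^{h_i}$ and is not admissible. If it has at most $j$ ones, it is a subsequence of $(0^{h_{i+1}}1)^j0^{h_{i+1}}$ and is admissible.

Finally, move $j-1$ of the $D+j-1$ patterns into $G$. Set $b=-c_0$ on those patterns and $b=c_0$ elsewhere. ∎

The last two lemmas concern Gaussian maxima.

**Lemma 5:** Suppose $\mathfrak s<\infty$. Let $g_1,\dots,g_n\in\Gamma$, and let $g$ be one of them. For $0<\mu\le1/2$,
$$\Pr\big(\max_iW(g_i)-W(g)\le\mu\big)\ge\mu^{C}.$$

*Proof:* Put $X_i=W(g_i-g)$ and $B_r=\{i:P(g_i\ne g)\le r\}$. Let $E_r$ be the set on which some $g_i$ with $i\in B_r$ differs from $g$. By F5, $P(E_r)\le\mathfrak sr$. By F4, $\mathbb E\max_{B_r}X_i\le C_1\sqrt r$. This maximum is nonnegative, so
$$\Pr\big(\max_{B_r}X_i\le2C_1\sqrt r\big)\ge1/2. \tag{2}$$

Let $f=2C_1r^{-1/2}g1_{E_r}$, so that $\|f\|^2\le4C_1^2\mathfrak s$. Reweighting the probability measure by $\exp(W(f)-\|f\|^2/2)$ shifts $X_i$ by $\int f(g_i-g)\,dP$. For $i\in B_r\setminus B_{r/2}$ this shift is at most $-2C_1\sqrt r$.

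Thus the event
$$A_r=\{X_i\le0\text{ for all }i\in B_r\setminus B_{r/2}\}$$
has reweighted probability at least $1/2$. By Cauchy–Schwarz, $\Pr(A_r)\ge e^{-\|f\|^2}/4\ge1/C$.

Let $r_0$ be the largest of $1,\frac12,\frac14,\dots$ with $2C_1\sqrt{r_0}\le\mu$. Use (2) on $B_{r_0}$, and the events $A_r$ on the at most $C\ln(1/\mu)$ shells outside it. The covariances $\mathbb EX_iX_j=4P(g_i\ne g,\ g_j\ne g)$ are nonnegative. Slepian's inequality (Ref. 17), applied against independent copies of the groups, shows that the intersection of these events has probability at least the product of their probabilities. That product is at least $\mu^C$. ∎

**Lemma 6:** Let $W_1,\dots,W_n$ be centered and jointly Gaussian, with variances at most one and $\mathbb E\max_i|W_i|\le\kappa$. Let $I$ be any random index on the same probability space. For $u\in\mathbb R^n$ put
$$s(u)=\max_i(u_i+W_i)-u_I-W_I.$$
If $\mathbb Es(u)\le\varepsilon$ and $\mathbb Es(u')\le\varepsilon$, then there is a number $a$ such that
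$$\mathbb E|u_I-u'_I-a|\le2\varepsilon+C(\kappa\varepsilon)^{1/4}.$$

*Remark:* Two vectors of means that explain the same winners must nearly agree on those winners, up to a common shift.

*Proof:* Write $W_i=\langle v_i,\xi\rangle$, where $\xi$ is standard Gaussian and $|v_i|\le1$. Let $A(\xi)=\max_i(u_i+W_i)$, attained at $J$. Let $\zeta$ be a copy of $\xi$ independent of $(\xi,I)$. Comparing the indices $I$ and $J$ gives, for $t>0$,
$$A(\xi+t\zeta)\ge A(\xi)+t\langle v_J,\zeta\rangle+t\langle v_I-v_J,\zeta\rangle_+-s(u).$$

Since $\xi+t\zeta$ has the law of $\sqrt{1+t^2}\,\xi$, we have $\mathbb EA(\xi+t\zeta)-\mathbb EA(\xi)\le\kappa t^2/2$. Therefore
$$\mathbb E|v_I-v_J|\le\sqrt{2\pi}\,\inf_{t>0}(\kappa t/2+\varepsilon/t)\le C\sqrt{\kappa\varepsilon}.$$

Define $A'$ and $J'$ from $u'$ in the same way. The Lipschitz function $A-A'$ has gradient $v_J-v_{J'}$ almost everywhere. The Gaussian Poincaré inequality (Ref. 15) gives
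$$\operatorname{Var}(A-A')\le\mathbb E|v_J-v_{J'}|^2\le2\,\mathbb E|v_J-v_{J'}|\le C\sqrt{\kappa\varepsilon}.$$
Now $u_I-u'_I=A-A'-s(u)+s(u')$, and we take $a=\mathbb E(A-A')$. ∎

## 5. DESCRIPTION OF THE PROBLEM

We wish to determine $R$ and compare it with $R^{\rm rec}$. The assumptions are as follows.

**A.** The law $p$ is arbitrary. No separability, margin or smoothness is assumed.

**B.** The decision function sees all the reports, including all tied winners. Its storage and computation are unlimited, and its output need not belong to $\Gamma$.

**C.** The decision function knows $P$. This strengthens the lower bounds. Among the upper bounds, only Theorem 2(ii) uses it.

**D.** The samples are disjoint. The lower bounds use only a union bound over samples and a coupling of individual observations. They therefore hold also for any $K$ prescribed windows of $m$ observations, including sliding windows.

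**E.** The classes of the observations reach the decision function only through the reports. Irani's third mode tests a discriminant on further observations, and lies outside this model.

## 6. RESULT OF THE INVESTIGATION

**Theorem 1:** Let $M\to\infty$, and let $K\ge1$ and $m$ vary with $M$ so that
$$\ln\ln(KM)=o(\ln M),\qquad \frac{\ln^3(KM)}{\ln^2M}=o(m).$$
Then, the suprema being over all pattern spaces and all sets of at most $M$ discriminants,
$$\sup_\Gamma R(\Gamma,m,K)=(1+o(1))\Delta,\qquad \sup_\Gamma R^{\rm rec}(\Gamma,m,K)=(1+o(1))\Delta.$$

**Theorem 2:** Let $\Gamma$ have finite VC dimension $d$.

(i) If $\mathfrak s=\infty$, there is $C=C(d)$ such that, for $K\ge C$ and $m\ge(\ln K)^C$,
$$\frac1{C\sqrt{m\ln K}}\le R(\Gamma,m,K)\le R^{\rm rec}(\Gamma,m,K)\le\frac{C\ln\ln K}{\sqrt{m\ln K}}.$$

(ii) If $\mathfrak s<\infty$, there is $C=C(\mathfrak s)$ such that, for all $K$ and $m$,
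$$R(\Gamma,m,K)\le\frac{C}{\sqrt m}\,\min(K,m)^{-1/C}.$$

*Remark:* A set of $M$ discriminants has $\mathfrak s\le M$. Part (ii) therefore shows that Theorem 1 needs some restriction on the growth of $K$ with $M$.

### 6.1 The Proof of Theorem 1

By (1), the hypotheses give $\eta\to0$ and $\ell=o(m\Delta)$. They also give $\ell=o(m)$ and $\Delta\to0$.

*Upper bound.* Apply Lemma 2 with $r=0$ and $V=0$. It gives $U\le(1+o(1))m\Delta+C\sqrt{\ell U}$, and hence $U\le(1+o(1))m\Delta$.

*Lower bound.* Fix $0<\gamma<1/3$ and put
$$\tau=(1-3\gamma)\Delta,\qquad \beta=\tfrac12\big(1-\sqrt{\ln K/\ell}\big).$$
Then $\beta(1-\beta)=\ln M/(4\ell)$.

The patterns are $a_+$, $a_-$ and the points of the cube $\{\pm1\}^{M-2}$. There are two kinds of discriminants:

- $c_+$ equals $-1$ at $a_+$ only, and $c_-$ equals $-1$ at $a_-$ only.
- For $j\le M-2$, the *mask* $c_j$ equals $\omega_j$ on the cube and $+1$ at $a_\pm$.

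The cube has probability $1-2\tau$. On it the coordinates are independent, each equal to $-1$ with probability $\beta$, and the class is an independent fair coin. At $a_\pm$ define $p_\pm$ as in Lemma 3, with $b=+1$. Condition (i) of that lemma holds because $c_\pm$ is optimal under $p_\pm$.

Define the *gain* of a discriminant on a sample as the number of errors of the constant $+1$ minus its own number of errors. Put $x=\ln K+\sqrt{\ln M}\le\ell$. By F1 and Hoeffding's inequality, a sample has both of the following properties with probability at least $1-3e^{-x}=1-o(1/K)$:

- Each of $a_\pm$ occurs at most $m\tau+o(m\Delta)$ times.
- The sum $T$ of the classes observed on the cube is at most $\sqrt{2mx}$.

The first property bounds the gains of $c_+$ and $c_-$ by $(1-3\gamma+o(1))m\Delta$.

Condition on all the classes and on which observations fall at $a_+$, at $a_-$ and on the cube, with both properties holding. The gains of the masks are
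$$Q_j=-\sum_i y_i1\{\omega_{ij}=-1\},$$
the sum being over the observations on the cube. They are independent, with mean $-\beta T$ and variance $v=(1-o(1))m\ln M/(4\ell)$.

Since $v/\ln M\to\infty$, F3 gives
$$\Pr\big(Q_j>-\beta T+(1-\gamma)\sqrt{2v\ln M}\big)\ge M^{-(1-\gamma)}.$$
The probability that no mask exceeds this level is at most $\exp(-(M-2)M^{\gamma-1})$. This is $o(1/K)$, because $\ln K\le M^{o(1)}$.

It remains to evaluate the level. Let $A=\sqrt{m/2}\,\ln M/\sqrt\ell$. Then $\sqrt{2v\ln M}=(1-o(1))A$, and $A\le2m\Delta$ by (1). Our choice of $\beta$ gives the identity
$$A-\beta\sqrt{2m\ln K}=\sqrt{m/2}\,\Big(\frac{\ln M+\ln K}{\sqrt\ell}-\sqrt{\ln K}\Big)=m\Delta.$$

For $a\ge0$ and $0<u\le w$, we have $\sqrt{a+u}-\sqrt a\le\sqrt{u/w}\,(\sqrt{a+w}-\sqrt a)$. Taking $a=\ln K$, $u=\sqrt{\ln M}$ and $w=\ln M$ yields
$$\beta T\le\beta\sqrt{2m\ln K}+o(m\Delta).$$

Some mask thus gains at least $(1-2\gamma-o(1))m\Delta$, and strictly beats both $c_+$ and $c_-$. A union bound over the $K$ samples gives condition (ii) of Lemma 3 with $\rho=o(1)$. Hence $R\ge(1-3\gamma-o(1))\Delta$. Since $\gamma$ was arbitrary, Theorem 1 follows. ∎

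### 6.2 The Proof of Theorem 2(i)

*Upper bound.* Take $r=(\ln K)^{-2}$. By F4, Lemma 2 applies with $M=\lceil(\ln K)^{2d+2}\rceil$ when $K$ is large. For $m\ge(\ln K)^3$, each of $\ell$, $\sqrt{\ell mr}$ and $\mathbb EV$ is at most $C\sqrt{m/\ln K}$. By (1), $m\Delta\le C\sqrt{m/\ln K}\,\ln\ln K$. The bound follows.

*Lower bound.* Put $D=\lceil24\ln(8K)\rceil$ and $\tau=1/(10\sqrt{mD})$. Apply Lemma 4 with $D+2$ patterns. Call two of them $a_\pm$, and call the other $D$ *noisy*.

The guards share probability $1/2$ equally and have the classes $b$. The noisy patterns share probability $1/2-2\tau$ equally, and their classes are fair coins. At $a_\pm$ define $p_\pm$ as in Lemma 3. Condition (i) holds, since $\Gamma$ contains a discriminant that changes $b$ at $a_+$ only, and one that changes it at $a_-$ only.

Both $D$ and $|G|$ are bounded by powers of $\ln K$. For $m\ge(\ln K)^C$, the Chernoff and Hoeffding bounds show that a sample has all the following properties with probability at least $1-1/(8K)$:

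- Each guard occurs at least $m/(4|G|)$ times.
- Each noisy pattern occurs at least $m/(8D)$ times.
- Each of $a_\pm$ occurs at most $2m\tau$ times.
- The sum of the classes at each noisy pattern has absolute value at most $m^{2/3}$.

Measure gains against the labeling $b$. A discriminant that is wrong at a guard gains at most $Dm^{2/3}+2m\tau-m/(4|G|)$, which is negative. By Lemma 4, every winner therefore changes $b$ in at most one place.

Given the numbers of occurrences, the gains from changing the different noisy patterns are independent sums of fair signs. By the Paley–Zygmund inequality and symmetry, a sum of $n$ fair signs is at least $\sqrt{n/2}$ with probability at least $1/24$. Outside a further event of probability at most $(23/24)^D\le1/(8K)$, some noisy change thus gains at least
$$\tfrac14\sqrt{m/D}>2m\tau.$$

It beats a change at $a_+$ or $a_-$. Lemma 3 applies with $\rho=1/4$, and gives $R\ge\tau/2$. ∎

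### 6.3 The Pooling Procedure and the Proof of Theorem 2(ii)

Let $C_2$ be the exponent in Lemma 5. For $0<\mu\le1/2$ put
$$H=\lceil\mu^{-C_2-1}\rceil+1,\qquad\varepsilon=(\mu/H)^4.$$
We show that excess loss $C\mu/\sqrt m$ is attainable when $\min(K,m)\ge\varepsilon^{-C_3}$, for a sufficiently large constant $C_3$.

This suffices, since we may take $\mu=\min(K,m)^{-1/C}$. If that value exceeds $1/2$, any single winner meets the bound by F4.

The procedure selects one winner from each report by a fixed rule, and does not use the counts. Each of its three steps is followed by its analysis.

**Step 1.** Using $P$, choose an $\varepsilon^3$-net $g_1,\dots,g_n$ with $n\le C\varepsilon^{-3d}$. Divide $\Gamma$ into cells, the $i$th containing $g_i$ and lying within $\varepsilon^3$ of it. Note the cell of each winner.

*Analysis:* Consider one sample, with winner $\hat c$ in cell $I$. Put
$$\theta(c)=2\sqrt m\,(L^*-L(c)),\qquad Z(c)=-2\bar N(c)/\sqrt m.$$
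The winner maximizes $\theta+Z$. Let $\theta_i$ be the supremum of $\theta$ over cell $i$, and choose $i^*$ with $\theta_{i^*}=0$.

Let $B$ be the supremum of $|Z(c)-Z(g_i)|$ over all $i$ and all $c$ in cell $i$. By F4, $\mathbb EB\le C\varepsilon$. We have
$$\theta(\hat c)+Z(g_I)\ge\max_i(\theta_i+Z(g_i))-2B,\qquad 0\le\theta_I-\theta(\hat c)\le2B. \tag{3}$$

The vector $(Z(g_i))_i$ is a normalized sum of centered copies of $(yg_i(\omega))_i$. By F6, the sample can be coupled with a Gaussian vector $\tilde Z$ of the same covariance so that
$$\mathbb E\max_i|Z(g_i)-\tilde Z_i|\le10n(1+\ln m)/\sqrt m\le\varepsilon.$$

Let $\chi$ be an independent standard normal variable. Put $e_i=1-2L(g_i)$ and $W_i=\tilde Z_i+\chi e_i$. Then $\mathbb EW_iW_j=\int g_ig_j\,dP$. The law of $(W_i)$ is thus known to the decision function, and $\mathbb E\max_iW_i^2\le C$ by F4.

Define $s(\cdot)$ as in Lemma 6, write $\theta$ also for the vector $(\theta_i)$, and let $J$ maximize $\theta_i+W_i$. Each $e_i$ is within $2\varepsilon^3$ of $1-2L^*+\theta_i/\sqrt m$. Hence (3) gives
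$$s(\theta)\le2B+2\max_i|Z(g_i)-\tilde Z_i|+|\chi|\Big(\frac{|\theta_I|+|\theta_J|}{\sqrt m}+4\varepsilon^3\Big).$$
Here $|\theta_J|\le2\max_i|W_i|$ and $|\theta_I|\le2\sup_c|Z(c)|$. The latter bound is independent of $\chi$. By F4 and Cauchy–Schwarz,
$$\mathbb Es(\theta)\le C\varepsilon. \tag{4}$$

**Step 2.** Let $\hat\pi$ be the empirical distribution of the cells of the first $\lfloor K/2\rfloor$ winners. Choose $\hat u\in[-1/\varepsilon,0]^n$ to minimize
$$\Psi(u)-\langle\hat\pi,u\rangle,\qquad\text{where }\Psi(u)=\mathbb E\max_i(u_i+W_i).$$

*Analysis:* Let $\pi$ be the law of $I$. For every fixed $u$,
$$\mathbb Es(u)=\Psi(u)-\langle\pi,u\rangle-\mathbb EW_I.$$
The vector $\theta'_i=\max(\theta_i,-1/\varepsilon)$ lies in the box, and
$$s(\theta')\le s(\theta)+\big(2\max_i|W_i|-1/\varepsilon\big)_+\le s(\theta)+\varepsilon\max_iW_i^2.$$

Comparing $\hat u$ with $\theta'$ shows that, for a fresh sample and conditionally on $\hat\pi$,
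$$\mathbb Es(\hat u)\le C\varepsilon+2\|\hat\pi-\pi\|_1/\varepsilon.$$
Also $\mathbb E\|\hat\pi-\pi\|_1\le\sqrt{n/\lfloor K/2\rfloor}\le\varepsilon^2$.

Apply Lemma 6 conditionally to $\hat u$ and $\theta$, and then use Jensen's inequality and (3). There is a number $a$, depending on the data only through $\hat\pi$, such that every later winner satisfies
$$\mathbb E|\hat u_I-\theta(\hat c)-a|\le C\varepsilon^{1/4}. \tag{5}$$

**Step 3.** Among the next $H$ winners $\hat c_1,\dots,\hat c_H$, return one whose cell has the largest value of $\hat u$.

*Analysis:* There are enough reports, since $H\le K/2$. By (5), the expected value of $\theta$ at the output is at least
$$\mathbb E\max_k\theta(\hat c_k)-CH\varepsilon^{1/4}=\mathbb E\max_k\theta(\hat c_k)-C\mu.$$

For one sample put $T=\max_iW_i-W_{i^*}$. The definition of $s$ and (3) give
$$\theta(\hat c)\ge-T-s(\theta)-2B.$$
Couple the $H$ samples with their Gaussian vectors independently. By Lemma 5,
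$$\mathbb E\min_kT_k\le\mu+(1-\mu^{C_2})^{H-1}\,\mathbb ET\le C\mu.$$

Together with (4), this gives $\mathbb E\max_k\theta(\hat c_k)\ge-C\mu-CH\varepsilon\ge-C\mu$. The expected excess loss is therefore at most $C\mu/\sqrt m$, and Theorem 2 is proved. ∎

## 7. ILLUSTRATIVE EXAMPLES

Irani mentions thresholds, concentric hyperspheres and hyperplanes as discriminants. Thresholds of one orientation, and concentric hyperspheres with a fixed class inside, are nested families. They have $\mathfrak s\le2$, so Theorem 2(ii) applies. The set of all hyperplanes in dimension two or more has $\mathfrak s=\infty$, because any finite set of points on a circle is a star. For this set, dividing the one-sample rate $m^{-1/2}$ by a large factor $F$ requires $K\ge\exp(F^2/C)$ reports, however large $m$ is.

Our last example shows that the factor $\ln\ln K$ in Theorem 2(i) cannot be removed in general.

Let the pattern space consist of two points $a_\pm$ and disjoint projective planes of orders $2,4,8,\dots$. Let each discriminant equal $-1$ exactly on one line, or exactly at one of $a_\pm$. Two points lie on at most one line, so $d\le2$. Points from different planes form stars, so $\mathfrak s=\infty$.

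For large $K$, let $q$ be the least power of two with $q\ln q\ge9\ln K$. Put
$$n=q^2+q+1,\qquad \tau=\tfrac12\sqrt{\ln K/(nm)}.$$
Use the laws of Lemma 3 with $b=+1$. Spread the remaining probability uniformly over the plane of order $q$, with fair-coin classes.

Each of the $n$ lines has $q+1$ points, and any two lines meet once. As $m\to\infty$, the gains of the lines divided by $\sqrt m$ therefore converge jointly in law to
$$(\sqrt q\,\chi_j+\chi_0)/\sqrt n,\qquad j=1,\dots,n,$$
where the $\chi_j$ are independent standard normal variables. For large $K$,
$$\Pr(\chi_0\le-2\sqrt{\ln K})\le K^{-2},\qquad \Pr\big(\max_{j\ge1}\chi_j\le\sqrt{\ln q}\big)\le e^{-n\Phi(-\sqrt{\ln q})}\le K^{-2}.$$

Outside these events the largest limiting gain exceeds $\sqrt{\ln K/n}$. The number of occurrences of each of $a_\pm$, divided by $\sqrt m$, converges in probability to half that amount. Lemma 3 thus applies with $\rho=1/4$ once $m$ is large enough in terms of $K$. Since $q\le C\ln K/\ln\ln K$,
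$$R(\Gamma,m,K)\ge\frac\tau2\ge\frac{\ln\ln K}{C\sqrt{m\ln K}}.$$

## 8. CONCLUSIONS

When only winners and their error counts are retained, the record rule is asymptotically minimax over large finite sets in the range of Theorem 1. In the range of Theorem 2(i), it is within a factor $C\ln\ln K$ of minimax for every set of finite VC dimension and infinite star number. In these cases a substantially better recognizer must retain other information. When the star number is finite and the distribution of the patterns is known, the winners alone give a polynomial improvement.

We have not determined the best exponent in Theorem 2(ii), or whether that part holds without knowledge of $P$.
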